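\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathfrak{P}}
\newcommand{\St}{\mathfrak{S}}
\newcommand{\Col}{\mathcal{C}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1.}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{Constrained Parameterization of Vector Autoregression with Arbitrary Unit Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a factorization and a parameterization of Vector Autoregression (VAR) polynomials that need no assumption on the roots. Roy and McElroy (2021) separated regular roots at one from nonzero stable roots, and left the seasonal case open. We allow unit roots at any frequencies, any orders of integration, and explosive and zero roots. Every VAR polynomial factors uniquely into a stable polynomial and a normalized difference operator. For every root structure, the whole model is in one-to-one correspondence with a list of subspaces and an unrestricted matrix, and the correspondence is real analytic in both directions. This yields priors with full support that can be sampled without rejection. We also prove that the subspaces cannot be replaced by Euclidean parameters when there is co-integration. Finally, for a pair of seasonal roots no real factorization that preserves the lag order can be analytic, although our parameterization is.
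\end{abstract}

\section{Introduction}

Vector Autoregression (VAR) models for economic series often have unit roots at several frequencies (Hylleberg et al., 1990; Johansen and Schaumburg, 1999) or are integrated of order two or more (Franchi and Paruolo, 2019). Such a model prescribes the unit roots and also requires all other roots to be stable. Error correction forms impose the first restriction but not the second. For example, the Bayesian seasonal model of Wr\'oblewska (2020) truncates its prior and discards the explosive draws. Bauer et al.\ (2020) parameterize state space models with arbitrary unit roots. They do so piece by piece, and stability of the remaining subsystem is still a restriction on the parameters.

When all roots are stable, unrestricted parameters are available from Ansley and Kohn (1986), Roy et al.\ (2019) and Heaps (2023). The work closest to ours is Roy and McElroy (2021). Their main theorem concerns an $m$-dimensional polynomial $\Phi$ with $r<m$ roots at one, all in Jordan blocks of size one, whose other roots are stable and nonzero. It states that $\Phi(z)=\Upsilon(z)(I_m-Uz)$ for a unique stable reduced rank $\Upsilon$ and a unique symmetric idempotent $U$, and that $\Upsilon$ determines $\Phi$. They then parameterize $\Upsilon$. They propose periodic matrices $U$ for seasonal roots and leave the higher order seasonal case for future work.

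A difficulty appears as soon as there are several distinct unit roots. The lag structure of the smallest difference operator can jump within one model, and the factors can diverge near the jump. We therefore treat the stable part as a problem of stabilization by state feedback. The geometry of the set of stabilizing gains was studied by Ohara and Kitamori (1993), and Bu et al.\ (2019) proved that the set is contractible for a fixed discrete time system. What is needed here is an explicit bijection with a Euclidean space that also varies analytically with the system.

Our factorizations rest on classical tools. These are the echelon form (Hannan and Deistler, 1988), the description of a system by its solutions (Willems, 1986), and Blaschke--Potapov factors (Potapov, 1960; Scherrer and Funovits, 2020). The main contribution is the global parameterization. The paper has three objectives:
\begin{enumerate}
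\item Extend the factorization of Roy and McElroy to every VAR polynomial, and their correspondence between $\Phi$ and $\Upsilon$ to every order of integration (Theorems~\ref{thm:fact} and~\ref{thm:bij}).
\item Give an identifiable analytic parameterization for every root structure, with no model excluded and no stability constraint left (Theorem~\ref{thm:par}).
\item Show that Euclidean parameters alone, or an analytic factorization, cannot do the same in general (Theorem~\ref{thm:no}).
\end{enumerate}

\section{Unit Root VAR(1) Processes}

A complex number is \emph{stable} if its modulus is less than one, and a matrix is stable if its eigenvalues are. We write $B$ for the backshift operator and $\Col$, $\Nul$ for column and null spaces. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. \emph{Projectors} are orthogonal. A map on a subset of a Euclidean space is \emph{analytic} if it is locally the restriction of a real analytic map on an open set.

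\subsection{Factorization}

The first order case shows the form of the results. Let $\Phi$ be any real $m\times m$ matrix, and let $W$ be the projector onto its spectral subspace for the nonstable eigenvalues. Put $U=\Phi W$ and $\Upsilon=\Phi(I_m-W)$. Then $\Upsilon$ is stable and $\Upsilon U=0$, so
\[
I_m-\Phi z=(I_m-\Upsilon z)(I_m-Uz).
\]
Let the columns of $V$ be an orthonormal basis of $\Nul(W)$. The matrices with the same $U$ are $\Phi=U+KV'$, where the only restriction on $K$ is that $V'K$ be stable.

\subsection{Parameterization}

For higher orders the restriction will be that $F=A+GK$ is stable, for given real matrices $A$ of size $q\times q$ and $G$ of size $q\times m$. Assume that $(A,G)$ is \emph{controllable}, that is, $\Nul(G')$ contains no nonzero subspace invariant under $A'$. For stable $F$ the equation
\begin{equation}\label{eq:lyap}
\Gamma=F\Gamma F'+GG'
\end{equation}
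has a unique solution, which is positive definite.

\begin{Proposition}\label{prop:gain}
Let $(A,G)$ be controllable, and suppose that either
\begin{enumerate}
\item[(a)] $\|A\|<1/\sqrt2$ and $\sigma$ denotes the nonnegative definite square root, or
\item[(b)] $A$ is strictly lower triangular and $\sigma$ denotes the lower Cholesky factor.
\end{enumerate}
Then $K\mapsto\Theta=K\sigma(\Gamma)$ is a bijection from $\{K: A+GK\mbox{ is stable}\}$ onto $\R^{m\times q}$. The inverse is $K=\Theta R^{-1}$, where $R$ is the unique solution of
\begin{equation}\label{eq:fix}
R=\sigma\{(AR+G\Theta)(AR+G\Theta)'+GG'\}.
\end{equation}
In case (a) the right side is a contraction with constant $\sqrt2\|A\|$. In case (b) the equation gives $R$ one row at a time. Both maps are analytic, jointly with $(A,G)$, and
\begin{equation}\label{eq:jac}
\det\frac{\partial\Theta}{\partial K}
=\frac{(\det\Gamma)^{m/2}\det(I-\Lambda)}{\prod_{i\le j}(1-\lambda_i\lambda_j)} .
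\end{equation}
Here $\lambda_1,\dots,\lambda_q$ are the eigenvalues of $F$, and $\Lambda$ is the derivative of the right side of \eqref{eq:fix} with respect to the symmetric, or lower triangular, matrix $R$. In case (b), $\det(I-\Lambda)=1$.
\end{Proposition}

For the VAR(1) we have $A=0$ and $G=V'$. Hence
\[
\Phi=U+\Theta(I_q+V'\Theta\Theta'V)^{-1/2}V',\qquad \Theta\in\R^{m\times q}.
\]
When all roots are stable, this is the representation of Roy et al.\ (2019) with their two polar factors merged into one matrix, as in Heaps (2023). The recursion in case (b) is in the spirit of Hammarling (1982). Case (a) is what allows us to pass through the jumps in the lag structure.

\section{The Unit Root VAR($k$)}

\subsection{Factorization}

Let $\PP^{m,k}$ be the set of all real $m\times m$ polynomials $\Phi(z)=I_m-\Phi_1z-\dots-\Phi_kz^k$, with $\Phi_k=0$ allowed. Write $[\Phi]=(\Phi_1,\dots,\Phi_k)$. The companion matrix is $C_\Phi=S+L[\Phi]$, where $S$ has identity blocks just below the diagonal and $L=(I_m,0,\dots,0)'$. The \emph{roots} of $\Phi$ and their Jordan blocks are those of $C_\Phi$. Thus $\det\Phi(z)=\prod(1-\lambda z)$ over the roots $\lambda$. Let $\St^{m,k}$ be the set of polynomials whose roots are all stable.

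A root structure is specified by a real $n\times n$ matrix $J$ with no stable eigenvalue. The corresponding model is
\[
\PP_J=\{\Phi\in\PP^{m,k}: \mbox{the restriction of $C_\Phi$ to its nonstable spectral subspace is similar to }J\}.
\]
The usual co-integrated model has $J=I_r$.

A \emph{trend space} is a finite-dimensional space $\T$ of sequences $y:\mathbb Z\to\R^m$ such that $B\T=\T$ and $B^{-1}$ has no stable eigenvalue on $\T$. Put $x_t(y)=(y_t',\dots,y_{t-k+1}')'$. We call $\T$ \emph{admissible} if $x_0$ is injective on it. The two-sided solutions of $\Phi(B)y=0$ for which $x_0(y)$ lies in the nonstable spectral subspace of $C_\Phi$ form an admissible trend space, denoted by $\T(\Phi)$.

A \emph{difference operator} is a polynomial $\Delta\in\PP^{m,k}$, together with real projectors $I_m=U_0\ge U_1\ge\dots\ge U_{k+1}=0$, with two properties. First, with $E_i=U_i-U_{i+1}$ for $0\le i\le k$,
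\begin{equation}\label{eq:ech}
E_i\Delta_l=E_i\Delta_lU_{i+1-l}\quad(1\le l\le i),\qquad E_i\Delta_l=0\quad(l>i).
\end{equation}
Second, $\Delta$ has $n=\sum_{j=1}^k\rank U_j$ nonstable roots. Its other roots are then zero, because \eqref{eq:ech} gives $\deg\det\Delta\le\sum_i i\rank E_i=n$. Condition \eqref{eq:ech} is the echelon form written with projectors.

\begin{Theorem}\label{thm:fact}
For every $\Phi\in\PP^{m,k}$ there are a unique $\Upsilon\in\St^{m,k}$ and a unique difference operator $\Delta$ such that $\Phi(z)=\Upsilon(z)\Delta(z)$. They satisfy
\begin{equation}\label{eq:nest}
\Upsilon_lU_{k+1-l}=0,\qquad l=1,\dots,k.
\end{equation}
The nonzero roots of $\Upsilon$ and $\Delta$ are, respectively, the nonzero stable roots and the nonstable roots of $\Phi$, with the same Jordan blocks. Conversely, $\Upsilon\Delta\in\PP^{m,k}$ for every difference operator $\Delta$ and every $\Upsilon\in\St^{m,k}$ satisfying \eqref{eq:nest}. The map $\Delta\mapsto\T(\Delta)$ is a bijection from the difference operators onto the admissible trend spaces, and $\T(\Upsilon\Delta)=\T(\Delta)$.
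\end{Theorem}

For $J=I_r$ the trends are the constant sequences in $\Nul(\Phi(1))$. Then $\Delta(z)=I_m-U_1z$, which is the factor of Roy and McElroy, now with arbitrary zero roots allowed in $\Phi$.

The theorem also decides when their seasonal proposal works. A factor $I_m-Uz$ with a stable cofactor must annihilate $\T(\Phi)$, so it exists if and only if $U_2=0$. In that case $U=\Delta_1$ is similar to $\diag(J,0)$, and $U^{s+1}=U$ if $J^s=I_n$. The condition can fail in simple models. For $\epsilon\neq0$,
\begin{equation}\label{eq:ex}
\begin{pmatrix}1-z^2&0\\-\epsilon z&1\end{pmatrix}
=\begin{pmatrix}1&z/\epsilon\\0&1\end{pmatrix}
\begin{pmatrix}1&-z/\epsilon\\-\epsilon z&1\end{pmatrix}.
\end{equation}
The left side has simple roots at $1$ and $-1$ for every $\epsilon$, but both factors diverge as $\epsilon\to0$. The limit is a seasonal random walk paired with white noise. It has no such factor $I_2-Uz$, since $(1,0)'$ would be an eigenvector of $U$ for both $1$ and $-1$.

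Better behaved quantities are obtained by treating each root separately. For a nonzero root $\omega$, let $d_\omega$ be the size of its largest Jordan block and $r_{\omega,j}$ the number of its blocks of size at least $j$. Starting from $\Phi^{(0)}=\Phi$, define
\begin{equation}\label{eq:peel}
P_{\omega,j}=\mbox{the projector onto }\Nul\{\Phi^{(j-1)}(1/\omega)\}\subseteq\mathbb C^m,\qquad
\Phi^{(j)}(z)=\Phi^{(j-1)}(z)(I_m-\omega P_{\omega,j}z)^{-1}.
\end{equation}
Call a finite sequence of nonzero projectors \emph{linked} if $\Col(P_{j+1})\cap\Nul(P_j)=\{0\}$ for all $j$.

\begin{Proposition}\label{prop:peel}
Each $\Phi^{(j)}$ is a polynomial of degree at most $k$, and $\rank P_{\omega,j}=r_{\omega,j}$. The sequence $P_{\omega,1},\dots,P_{\omega,d_\omega}$ is the only linked sequence, of any length, for which
\begin{equation}\label{eq:D}
\Phi=\Psi D_\omega,\qquad D_\omega(z)=(I_m-\omega P_{\omega,d_\omega}z)\cdots(I_m-\omega P_{\omega,1}z),
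\end{equation}
with $\Psi$ a polynomial that is nonsingular at $1/\omega$.
\end{Proposition}

When the only nonstable root is one, the cofactor $\Psi$ alone identifies a model without zero roots. The next theorem reduces to the correspondence of Roy and McElroy when $J=I_r$.

\begin{Theorem}\label{thm:bij}
Let all eigenvalues of $J$ equal one. Then the map $\Phi\mapsto\Psi$ in \eqref{eq:D} is a bijection from $\{\Phi\in\PP_J:\det\Phi_k\neq0\}$ onto the set of polynomials in $\St^{m,k}$ whose zero root has the same Jordan block sizes as $J$.
\end{Theorem}

\subsection{Parameterization}

Let $\T$ be an admissible trend space of dimension $n$, and put $q=mk-n$. Let $W$ be the projector onto $x_0(\T)$. Let $M$ be the $m\times mk$ matrix such that $M=MW$ and $Mx_0(y)=y_1$ for $y\in\T$. The pair $(W,M)$ determines $\T$, and we identify the two. Choose an orthonormal basis $V$ of $\Nul(W)$. The polynomials that annihilate $\T$ are those with
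\begin{equation}\label{eq:K}
[\Phi]=M+KV',\qquad K\in\R^{m\times q}.
\end{equation}
Their remaining roots are the eigenvalues of $F=A+GK$, where $A=V'SV$ and $G=V'L$.

To bring this system under case (a) of Proposition~\ref{prop:gain} we use receding horizon control with a terminal constraint (Kwon and Pearson, 1978). For $\xi_0\in\R^q$, choose $u_0,\dots,u_{k-1}\in\R^m$ to minimize
\begin{equation}\label{eq:qp}
\sum_{j=0}^{k-1}4^j(\|\xi_j\|^2+\|u_j\|^2)
\quad\mbox{subject to}\quad \xi_{j+1}=A\xi_j+Gu_j,\quad \xi_k=0.
\end{equation}
This is a linear least squares problem. Write its minimum as $\xi_0'H\xi_0$, with $H$ symmetric, and the optimal $u_0$ as $K_0\xi_0$. For stable $F$, with $\Gamma$ from \eqref{eq:lyap}, define
\begin{equation}\label{eq:Om}
\Omega=(K-K_0)H^{-1/2}\,(H^{1/2}\Gamma H^{1/2})^{1/2}\,V'.
\end{equation}
This $m\times mk$ matrix does not depend on the choice of $V$.

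It remains to describe the trend spaces with a given root structure $J$. Let $\mathfrak L_J$ be the set of families $P=(P_{\omega,j})$ consisting of one linked sequence with ranks $r_{\omega,1},\dots,r_{\omega,d_\omega}$ for each eigenvalue $\omega$ of $J$, with $P_{\bar\omega,j}=\overline{P_{\omega,j}}$. It is an open set of full measure in a product of real and complex Grassmann manifolds. It is the whole product when $J$ is diagonalizable. Let $\T(P)$ consist of the real sequences in $\bigoplus_\omega\ker D_\omega(B)$, and call $P$ admissible if $\T(P)$ is.

\begin{Theorem}\label{thm:par}
Let $m,k\ge1$ and $0\le n\le mk$.
\begin{enumerate}
\item[(i)] The map $\Phi\mapsto(\T(\Phi),\Omega)$ is a bijection from the polynomials in $\PP^{m,k}$ with exactly $n$ nonstable roots onto
\[
\{(\T,\Omega):\ \T\mbox{ is admissible},\ \dim\T=n,\ \Omega W=0\}.
\]
\item[(ii)] If $\PP_J$ is nonempty, then $\Phi\mapsto(P,\Omega)$, with $P$ from \eqref{eq:peel}, is a bijection from $\PP_J$ onto
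\[
\{(P,\Omega):\ P\in\mathfrak L_J\mbox{ is admissible},\ \Omega W=0\}.
\]
The inadmissible $P$ form a closed null set, which is empty if $k\ge\sum_\omega d_\omega$.
\end{enumerate}
Both bijections are analytic and have analytic inverses. In particular, a nonempty $\PP_J$ is an analytic manifold of dimension $m^2k-\sum_{\omega,j}r_{\omega,j}^2$.
\end{Theorem}

The condition $\Omega W=0$ says only that $\Omega=\Theta V'$ for an unrestricted $m\times q$ matrix $\Theta$. An inadmissible $P$ belongs to no VAR($k$), so no model is left out. In example \eqref{eq:ex} the parameters $(P,\Omega)$ are analytic in $\epsilon$ through zero. Part (i) also lets the frequencies vary and merge.

As an illustration, take the quarterly model with $k\ge4$ and with diagonalizable roots at $1$, $-1$ and $\pm i$ of multiplicities $r_0$, $r_2$ and $r_1$. Its parameters are two arbitrary subspaces of $\R^m$ of dimensions $r_0$ and $r_2$, an arbitrary subspace of $\mathbb C^m$ of dimension $r_1$, and an arbitrary matrix of size $m\times(mk-r_0-r_2-2r_1)$.

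One might hope for purely Euclidean parameters, or for a better choice of polynomial factors that is itself analytic. The next theorem rules out both. Related topological obstructions were found for canonical forms by Hazewinkel (1975) and for pole assignment over rings by Bumby et al.\ (1981).

\begin{Theorem}\label{thm:no}
\mbox{}
\begin{enumerate}
\item[(i)] A nonempty $\PP_J$ is homeomorphic to a Euclidean space if and only if $r_{\omega,j}=m$ for every eigenvalue $\omega$ of $J$ and every $j\le d_\omega$.
\item[(ii)] Let $m,k\ge2$, let $J$ be the $2\times2$ rotation through $\theta\in(0,\pi)$, and put $\delta(z)=1-2z\cos\theta+z^2$. There is no analytic map $\Phi\mapsto\Upsilon$ from $\PP_J$ to $\St^{m,k}$ such that $\Upsilon^{-1}\Phi$ is always a polynomial with determinant $\delta$.
\end{enumerate}
\end{Theorem}

The condition in (i) means that the difference operator is a scalar polynomial times $I_m$, so that there is no co-integration at any frequency.

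\subsection{VAR($k$) computation and priors}

The coefficients are recovered from $(P,\Omega)$ as follows.
\begin{enumerate}
\item Compute $W$, $M$ and $V$ from $\T(P)$, and then $H$ and $K_0$ from \eqref{eq:qp}.
\item Put $\bar A=H^{1/2}(A+GK_0)H^{-1/2}$, $\bar G=H^{1/2}G$ and $\Theta=\Omega V$. Iterate \eqref{eq:fix} for $(\bar A,\bar G)$ with the symmetric square root, starting from $R=0$.
\item Set $[\Phi]=M+(K_0+\Theta R^{-1}H^{1/2})V'$.
\end{enumerate}
The proof of Theorem~\ref{thm:par} shows that $\|\bar A\|\le1/2$. Hence every two iterations at least halve the Frobenius error in $R$, whatever the dimension, the order and the parameter value.

To obtain a prior, draw the projectors independently and uniformly, one from each conjugate pair. Then draw $\Theta$ with independent standard normal entries. By Theorem~\ref{thm:par} the draw is valid with probability one, and the resulting proper prior has all of $\PP_J$ as its support. Its conditional density given $P$ follows from \eqref{eq:jac}. The error variance can be given any prior separately.

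For a fixed difference operator there is also a finite algorithm. Let $V_l$ be an orthonormal basis of $\Nul(U_{k+1-l})$, and put $V_*=\diag(V_1,\dots,V_k)$. Then \eqref{eq:nest} says that $[\Upsilon]=KV_*'$. The space $\Nul(V_*')$ is invariant under the nilpotent matrix $S$, and $C_\Upsilon$ equals $S$ on it. So $\Upsilon$ is stable exactly when $V_*'SV_*+V_*'LK$ is. The pair $(V_*'SV_*,V_*'L)$ is controllable because it is a quotient of $(S,L)$, and $V_*'SV_*$ is strictly lower triangular. Case (b) of Proposition~\ref{prop:gain} therefore parameterizes all the stable factors in closed form, with Jacobian $(\det\Gamma)^{m/2}/\prod_{i\le j}(1-\lambda_i\lambda_j)$.

\section{Discussion}

We have removed the assumptions on the roots from the factorization of Roy and McElroy (2021), and replaced the stability constraint by unrestricted parameters for every root structure. The two tasks can be done together for the root at one. For seasonal roots they must be separated if the result is to be analytic.

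The inverse map in Theorem~\ref{thm:par} is in general computed by iteration, and we do not know a global version in closed form. We have not studied the numerical or sampling behavior of estimators based on these parameters.

\section*{Appendix\quad Proofs and additional remarks}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Two standard facts are used, for real or complex coefficients. First, a two-sided solution of $\Phi(B)y=0$ satisfies $x_{t+1}=C_\Phi x_t$ for all $t\in\mathbb Z$. Hence $x_0$ maps $\ker\Phi(B)$ bijectively onto the spectral subspace of the nonzero roots, and carries $B^{-1}$ to $C_\Phi$. It follows that $\dim\ker\Phi(B)=\deg\det\Phi$, and that $\T(\Phi)$ contains every trend space annihilated by $\Phi(B)$.

Second, the Jordan block sizes of a root $\lambda$ are the positive exponents in the local Smith form of $\tilde\Phi(w)=w^k\Phi(1/w)$ at $\lambda$ (Gohberg et al., 1982). For $\lambda\ne0$ one may equally use $\Phi(z)$ at $1/\lambda$. These exponents are unchanged by transposition and by analytic factors that are nonsingular at the point.

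\pf{Proposition \ref{prop:gain}}
Write $f(R,\Theta)$ for the right side of \eqref{eq:fix}. We first show that the equation has a unique solution and that this solution is nonsingular.

For case (a) we use the inequality of Araki and Yamagami (1981),
\begin{equation}\label{eq:ay}
\|(XX')^{1/2}-(YY')^{1/2}\|_F\le\sqrt2\,\|X-Y\|_F,
\end{equation}
whose proof we recall. If symmetric matrices $X_0$ and $Y_0$ have orthonormal eigenpairs $(\mu_i,a_i)$ and $(\nu_j,b_j)$, then
\[
\|\,|X_0|-|Y_0|\,\|_F^2=\sum_{i,j}(|\mu_i|-|\nu_j|)^2(a_i'b_j)^2\le\|X_0-Y_0\|_F^2 .
\]
Taking $X_0=\left(\begin{smallmatrix}0&X\\X'&0\end{smallmatrix}\right)$, and $Y_0$ likewise, gives \eqref{eq:ay} for rectangular matrices.

Apply \eqref{eq:ay} to matrices of the form $(AR+G\Theta,\ G)$. It shows that $f(\cdot,\Theta)$ is a contraction on the symmetric matrices with constant $\sqrt2\|A\|$. Let $R$ be the fixed point. If $Rv=0$, then $v'R^2v=0$ gives $G'v=0$ and $(AR+G\Theta)'v=0$, and hence $RA'v=0$. Thus $\Nul(R)$ is an $A'$-invariant subspace of $\Nul(G')$. By controllability, $R$ is positive definite.

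In case (b), the leading $i\times i$ block of the matrix in braces in \eqref{eq:fix} depends only on the first $i-1$ rows of $R$. Suppose that these rows have been found and have positive diagonal entries. Let $v$ be a null vector of the block, padded with zeros. As before, $G'v=0$ and $R'A'v=0$. Since $A'v$ is supported on the first $i-1$ coordinates, $A'v=0$, and controllability gives $v=0$. So the block is positive definite. Its Cholesky factor reproduces the earlier rows and determines row $i$.

In either case, put $K=\Theta R^{-1}$. Then \eqref{eq:fix} says that $\Gamma=RR'$ satisfies \eqref{eq:lyap}. If $F'v=\lambda v$ with $v\ne0$, then
\[
(1-|\lambda|^2)\,v^*\Gamma v=\|G'v\|^2 .
\]
The right side is positive by controllability. So $F$ is stable and $K$ is mapped to $\Theta$. Conversely, if some $K$ is mapped to $\Theta$, then its $\sigma(\Gamma)$ solves \eqref{eq:fix}, and so $K=\Theta R^{-1}$. This proves bijectivity.

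The forward map is analytic because \eqref{eq:lyap} is a nonsingular linear system and $\sigma$ is analytic on positive definite matrices. In case (a), $\Lambda$ has norm less than one. In case (b) it is nilpotent, since row $i$ of $f$ depends only on earlier rows of $R$. Thus $I-\Lambda$ is invertible, and the analytic implicit function theorem shows that $R$ is analytic in $(\Theta,A,G)$.

For the Jacobian, let $f_\Theta$ be the derivative of $f$ in $\Theta$, and let $\kappa$ be the map $X\mapsto KX$. Differentiating $R=f(R,\Theta)$ and $KR=\Theta$ gives
\[
(dK)R=\{I-\kappa(I-\Lambda)^{-1}f_\Theta\}\,d\Theta .
\]
By the identity $\det(I-XY)=\det(I-YX)$,
\[
(\det R)^m\det\frac{\partial K}{\partial\Theta}=\frac{\det(I-\Lambda-f_\Theta\kappa)}{\det(I-\Lambda)} .
\]
Now $\Lambda+f_\Theta\kappa$ is the derivative of $R\mapsto\sigma(FRR'F'+GG')$ at its fixed point. The change of variable $\Gamma=RR'$ shows that it is similar to the map $X\mapsto FXF'$ on symmetric matrices. That map has eigenvalues $\lambda_i\lambda_j$, $i\le j$, and \eqref{eq:jac} follows. $\quad\Box$

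\pf{Theorem \ref{thm:fact}}
Let $\T$ be admissible of dimension $n$. For $j\ge1$ put
\[
\mathcal U_j=\{y_0:\ y\in\T,\ y_{-l}=0\mbox{ for }1\le l<j\},
\]
and let $U_j$ be the projector onto $\mathcal U_j$. These spaces decrease, and $\mathcal U_{k+1}=\{0\}$. Let $\T_i$ be the space of strings of $i$ consecutive values of members of $\T$. Dropping the latest value maps $\T_i$ onto $\T_{i-1}$, with kernel isomorphic to $\mathcal U_i$. Hence $\dim\T_i=\sum_{j=1}^i\rank U_j$. In particular $n=\sum_{j=1}^k\rank U_j$.

Consider the map
\begin{equation}\label{eq:coord}
(y_{-i},\dots,y_{-1})\mapsto(U_1y_{-i},U_2y_{1-i},\dots,U_iy_{-1})
\end{equation}
on $\T_i$. If the image is zero, then $y_{-i}\in\mathcal U_1$ is zero, so $y_{1-i}\in\mathcal U_2$ is zero, and so on. By the dimension count, \eqref{eq:coord} is a bijection onto $\mathcal U_1\times\dots\times\mathcal U_i$. If the string vanishes, then $y_0\in\mathcal U_{i+1}$ and $E_iy_0=0$. Therefore $E_iy_0$ is, in exactly one way, a linear function of the right side of \eqref{eq:coord}. This says that exactly one $\Delta$ satisfies \eqref{eq:ech} and annihilates $\T$. Since $\dim\ker\Delta(B)=\deg\det\Delta\le n$, we have $\ker\Delta(B)=\T$. So $\Delta$ is a difference operator.

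Conversely, take any difference operator. Its kernel is an admissible trend space of dimension $n=\sum_j\rank U_j$. The polynomial $(I_m-U_j)\Delta$ has degree less than $j$, so the spaces $\mathcal U_j$ of the kernel satisfy $\mathcal U_j\subseteq\Col(U_j)$. On both sides the dimensions add up to $n$, so equality holds. This proves that $\Delta\mapsto\T(\Delta)$ is a bijection.

Next let $a(z)$ be a row polynomial of degree at most $i\le k$ that annihilates $\T$. By the definition of $\mathcal U_{i+1}$ we have $a(0)U_{i+1}=0$, so $a(0)\Delta(z)$ has degree at most $i$. Hence $a(z)-a(0)\Delta(z)=za_1(z)$, where $a_1$ annihilates $\T$ and has degree at most $i-1$ (it is zero if $i=0$). By induction,
\[
a(z)=\sum_{l=0}^i z^lb_l\,\Delta(z),\qquad b_lU_{i+1-l}=0 .
\]
Apply this with $\T=\T(\Phi)$ and $i=k$ to the rows of $\Phi$. We obtain $\Phi=\Upsilon\Delta$ with $\Upsilon\in\PP^{m,k}$ satisfying \eqref{eq:nest}. The nonzero roots of $\Delta$ are the eigenvalues of $B^{-1}$ on $\T(\Phi)$, which are the nonstable roots of $\Phi$. Taking determinants shows that $\Upsilon$ is stable. The statement on Jordan blocks follows because $\det\Upsilon$ and $\det\Delta$ have no common zero.

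In any factorization of the stated kind, $\T(\Delta)\subseteq\T(\Phi)$ and the dimensions agree. This determines $\Delta$, and then $\Upsilon$. Finally, \eqref{eq:nest} gives $\deg(\Upsilon_l\Delta)\le k-l$, which proves the converse. $\quad\Box$

\pf{Proposition \ref{prop:peel}}
Write $b=1-\omega z$ and $P_j=P_{\omega,j}$. Then $(I_m-\omega P_1z)^{-1}=I_m-P_1+P_1/b$. Since $\Phi P_1$ vanishes at $b=0$, $\Phi^{(1)}$ is a polynomial of degree at most $k$.

Take a local Smith form $\Phi=N_1\diag(b^{\kappa_i})N_2$, with $N_1$ and $N_2$ analytic and nonsingular at $b=0$. The rank of $P_1$ is the number of positive $\kappa_i$. At $b=0$ the matrix $\diag(b^{\min(\kappa_i,1)})N_2$ has null space $\Col(P_1)$. Therefore
\[
N_3=\diag(b^{\min(\kappa_i,1)})\,N_2\,(I_m-P_1+P_1/b)
\]
is analytic, and $\det N_3=\det N_2$. Thus $\Phi^{(1)}=N_1\diag(b^{\max(\kappa_i-1,0)})N_3$ is a local Smith form. Induction gives the degrees, the ranks and \eqref{eq:D}, with $\Psi=\Phi^{(d_\omega)}$.

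If $v\in\Col(P_{j+1})\cap\Nul(P_j)$, then $\Phi^{(j-1)}(1/\omega)v=\Phi^{(j)}(1/\omega)v=0$. So $v\in\Col(P_j)$, and $v=0$. Hence the sequence is linked.

For any linked sequence $Q_1,\dots,Q_e$, downward induction on $j$ gives
\[
\Nul\{(I_m-Q_e)\cdots(I_m-Q_j)\}=\Col(Q_j).
\]
If this sequence gives a factorization of the form \eqref{eq:D}, then $\Nul\{\Phi(1/\omega)\}=\Col(Q_1)$, so $Q_1=P_1$. Cancelling that factor and repeating proves uniqueness. $\quad\Box$

\pf{Theorem \ref{thm:bij}}
Let $\mathcal G$ be the group of rational matrices in $w=1/z$ generated by the factors $I_m-P/w$, with $P$ a real projector. Such a factor equals $I_m-P+\{(w-1)/w\}P$, and replacing $w$ by $1-w$ inverts it. So every $D\in\mathcal G$ satisfies
\begin{equation}\label{eq:refl}
D(w)D(1-w)'=I_m,\qquad D(\infty)=I_m,
\end{equation}
and has no poles outside $\{0,1\}$. If $D$ is finite and nonsingular at one of these two points, then by \eqref{eq:refl} it is finite at the other. In that case it is constant, so $D=I_m$.

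Suppose that $\tilde\Phi=\tilde\Psi D$, with $D\in\mathcal G$, $\Psi\in\St^{m,k}$ and $\det\Phi_k\ne0$. Then
\[
\tilde\Phi(w)\tilde\Phi(1-w)'=\tilde\Psi(w)\tilde\Psi(1-w)'.
\]
Both $\tilde\Phi(1-w)$ and $\tilde\Psi(w)$ are nonsingular at $w=1$. Hence the block sizes of $\Phi$ at one equal those of $\Psi$ at zero. The cofactor in \eqref{eq:D} is real, and it is stable because $\det\Psi=\det\Phi/(1-z)^n$. So the map takes values in the stated set.

If $\Phi$ and $\Phi_*$ have the same cofactor, then $\tilde\Phi^{-1}\tilde\Phi_*$ belongs to $\mathcal G$ and is finite and nonsingular at zero. Thus $\Phi=\Phi_*$.

Finally let $\Psi$ be in the target set, and let $Q$ be the projector onto $\Nul(\Psi_k)$. The product $\Psi(z)(I_m-Qz)$ has degree at most $k$. Its roots are those of $\Psi$, with $\rank Q$ zero roots replaced by ones. Repeat this step until the last coefficient is nonsingular. The result satisfies $\tilde\Phi=\tilde\Psi D$ with $D\in\mathcal G$, so $\Phi\in\PP_J$ by the comparison of block sizes above. If $\Psi_*$ is its cofactor in \eqref{eq:D}, then $\tilde\Psi^{-1}\tilde\Psi_*$ belongs to $\mathcal G$ and is finite and nonsingular at one. Thus $\Psi_*=\Psi$. $\quad\Box$

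\pf{Theorem \ref{thm:par}}
(i) Fix an admissible $\T$. By shift invariance, $\Phi(B)$ annihilates $\T$ if and only if $[\Phi]W=M$, which is \eqref{eq:K}. In that case $x_0(\T)$ is invariant under $C_\Phi$, which acts there as $B^{-1}$, and
\[
V'C_\Phi=(A+GK)V'.
\]
Hence $\T(\Phi)=\T$ if and only if $A+GK$ is stable. When $q=0$ there is one such $\Phi$, and $\Omega=0$. Assume that $q>0$.

For the polynomial with $K=0$ we have
\[
(G,AG,\dots,A^{k-1}G)=V'(L,C_\Phi L,\dots,C_\Phi^{k-1}L).
\]
The last matrix is block triangular with identity diagonal blocks, so the left side has rank $q$. Thus $(A,G)$ is controllable, and the constraint $\xi_k=0$ in \eqref{eq:qp} has full row rank in $(u_0,\dots,u_{k-1})$. The objective is strictly convex. Its Lagrange equations are therefore a nonsingular linear system, so $K_0$ and $H$ are well defined and analytic in $(A,G)$. Also $H\ge I_q$.

Let $u_0,\dots,u_{k-1}$ be optimal for $\xi_0$. Then $u_1,\dots,u_{k-1},0$ is feasible for the initial state $\xi_1=(A+GK_0)\xi_0$, and its cost is at most $\xi_0'H\xi_0/4$. Therefore $\xi_1'H\xi_1\le\xi_0'H\xi_0/4$, that is,
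\[
\|\bar A\|\le1/2,\qquad \bar A=H^{1/2}(A+GK_0)H^{-1/2}.
\]
Put $\bar G=H^{1/2}G$ and $\bar K=(K-K_0)H^{-1/2}$. The pair $(\bar A,\bar G)$ is controllable, and $\bar A+\bar G\bar K=H^{1/2}FH^{-1/2}$. The solution of \eqref{eq:lyap} for this system is $H^{1/2}\Gamma H^{1/2}$. Case (a) of Proposition~\ref{prop:gain} now shows that $K\mapsto\Omega V$ is a bijection from the stabilizing $K$ onto $\R^{m\times q}$. Replacing $V$ by $VO$, with $O$ orthogonal, replaces $K,K_0,H,\Gamma$ by $KO,K_0O,O'HO,O'\Gamma O$. This leaves $\Omega$ unchanged, and the bijection is proved.

At any $\Phi$ with $n$ nonstable roots, a circle separates these roots from the others. The Riesz projection for the roots outside the circle is analytic on a neighborhood of $\Phi$ in $\PP^{m,k}$. So are the projector $W$ onto its range and $M=[\Phi]W$. Locally $V$ can be chosen analytic in $W$, by orthonormalizing $(I_{mk}-W)V_0$ for a fixed $V_0$. Analyticity in both directions now follows from \eqref{eq:K}, the analyticity of $(K_0,H)$, and the joint analyticity in Proposition~\ref{prop:gain}.

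(ii) Put $n_\omega=\sum_jr_{\omega,j}$. For $P\in\mathfrak L_J$ we have $\det D_\omega=(1-\omega z)^{n_\omega}$. So $\ker D_\omega(B)$ has dimension $n_\omega$, and $\omega$ is the only eigenvalue of $B^{-1}$ on it. The sum of these kernels is closed under conjugation. Hence $\T(P)$ is a trend space of dimension $n$. If $P$ is obtained from $\Phi\in\PP_J$, then \eqref{eq:D} gives $\T(P)\subseteq\T(\Phi)$, and the two are equal by dimension.

Conversely, let $P\in\mathfrak L_J$ and suppose that $\T(\Phi)=\T(P)$. For $v\in\Col(P_{\omega,1})$ the sequence $\omega^tv$ lies in $\ker D_\omega(B)$. So $\Phi(1/\omega)P_{\omega,1}=0$, and $I_m-\omega P_{\omega,1}z$ divides $\Phi$ on the right. The operator $I_m-\omega P_{\omega,1}B$ is surjective on two-sided sequences. Hence the quotient annihilates the kernel of the product of the remaining factors of $D_\omega$. By induction, $\Phi=\Psi D_\omega$ for a polynomial $\Psi$. As a root of $\Phi$, $\omega$ has multiplicity $n_\omega$, so $\Psi(1/\omega)$ is nonsingular. By Proposition~\ref{prop:peel}, the recursion \eqref{eq:peel} returns $P$, and $\Phi\in\PP_J$. Together with (i), this proves the bijection.

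The null spaces in \eqref{eq:peel} have constant dimension on $\PP_J$. The projector onto such a space $\Nul(X)$ is the spectral projector of $X^*X$ for an isolated group of eigenvalues, so it is analytic in $X$. The coefficients of $\Phi^{(j)}$ are polynomials in $P_{\omega,j}$ and the coefficients of $\Phi^{(j-1)}$, as one sees by expanding \eqref{eq:peel} at $z=0$. Hence $P$ is analytic in $\Phi$.

In the other direction, $(1-\omega z)^{d_\omega}D_\omega^{-1}$ is a polynomial. So $\ker D_\omega(B)$ is the kernel of a map of constant rank on the fixed finite-dimensional space $\ker(1-\omega B)^{d_\omega}$. Thus $\T(P)$ has local bases that are analytic in $P$, and $(W,M)$ is analytic at every admissible $P$.

Every member of $\T(P)$ satisfies the scalar recursion $\prod_\omega(1-\omega B)^{d_\omega}y=0$. This gives admissibility when $k\ge\sum_\omega d_\omega$. In general, inadmissibility is locally the vanishing of an analytic Gram determinant. The manifold $\mathfrak L_J$ is connected. Indeed, given $P_{\omega,j}$, the space $\Col(P_{\omega,j+1})$ is the graph of an arbitrary linear map from an arbitrary $r_{\omega,j+1}$-dimensional subspace of $\Col(P_{\omega,j})$ into $\Nul(P_{\omega,j})$. Some $P$ is admissible because $\PP_J$ is nonempty. By the identity theorem, the inadmissible set is closed and null.

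Thus $\PP_J$ is analytically equivalent to a vector bundle of rank $mq$ over the admissible part of $\mathfrak L_J$. Its dimension is
\[
m(mk-n)+\sum_{\omega,j}r_{\omega,j}(m-r_{\omega,j})=m^2k-\sum_{\omega,j}r_{\omega,j}^2,
\]
where both members of a conjugate pair are counted. $\quad\Box$

\pf{Theorem \ref{thm:no}}
(i) If every $r_{\omega,j}$ equals $m$, then $\mathfrak L_J$ is a point, and Theorem~\ref{thm:par} identifies $\PP_J$ with $\R^{m\times q}$.

For the converse we use Smith's theorem: a finite group of order a power of two, acting continuously on a Euclidean space, has a nonempty connected fixed point set (Bredon, 1972, Chapter III). The diagonal matrices with entries $\pm1$ act on $\PP_J$ by conjugation, and the fixed points are the diagonal polynomials. So if $\PP_J$ is Euclidean, its diagonal members form a nonempty connected set.

On that set, let $\kappa_i$ be the order of vanishing of the $i$th diagonal entry at $1/\omega$. The $\kappa_i$ are upper semicontinuous integers with constant sum. They are therefore locally constant, and so constant. The set is invariant under permutations of the coordinates, so $\kappa_1=\dots=\kappa_m$. These are the Jordan block sizes at $\omega$, which proves (i).

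(ii) By Theorem~\ref{thm:par}, $\PP_J$ is a vector bundle over the complex projective space $\mathbb{CP}^{m-1}$. It is therefore connected and simply connected. Suppose that the map exists, and put
\[
N(z)=\adj(\Upsilon^{-1}\Phi)=\delta\,\Phi^{-1}\Upsilon=I_m+N_1z+N_2z^2+\cdots .
\]
This is a polynomial whose coefficients are analytic functions on $\PP_J$. When $\Phi_k$ is nonsingular, $\Phi^{-1}\Upsilon$ is bounded at infinity, so $N_j=0$ for $j>2$. Such $\Phi$ form an open set, which is nonempty because it contains diagonal examples. By the identity theorem, $\deg N\le2$ throughout $\PP_J$. Since $\det N=\delta^{m-1}$ has degree $2m-2$, the matrix $N_2$ is singular. Hence $X=\adj N_2$ is an analytic matrix of rank at most one.

For $0\le t\le\pi$ put $v_t=(\cos t,\sin t,0,\dots,0)'$. The polynomials
\[
I_m-v_tv_t'+\delta(z)v_tv_t'
\]
form a closed loop in $\PP_J$. On this loop, $\Phi N=\delta\Upsilon$ shows that $(I_m-v_tv_t')N(z)$ vanishes at both zeros of $\delta$. It has degree at most two, so it equals $\delta(z)(I_m-v_tv_t')$. Thus $(I_m-v_tv_t')N_2=I_m-v_tv_t'$. The singular matrix $N_2$ therefore has rank $m-1$, and $v_t$ spans its null space. It follows that $X\ne0$ on the loop, and that $v_t$ spans $\Col(X)$.

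We now show that $\Col(X)$ has a continuous unit spanning vector on $\{X\ne0\}$. Consider the germs of analytic $\R^m$-valued functions $a$ for which $(a,X)$ has rank at most one. At every point some column of $X$ is a nonzero germ, by the identity theorem. The ring of real analytic germs has unique factorization. Dividing that column by the greatest common divisor of its entries gives a germ $a_0$, and the germs $a$ are exactly the analytic multiples of $a_0$.

The conditions on $a$ are finitely many linear equations with analytic coefficients. By Oka's coherence theorem, the solutions of such a system are locally finitely generated (see Cartan, 1957, for the real case). Hence $a_0$ also generates the solutions at all nearby points. Two local generators differ by a nowhere vanishing function, so the generators define a real line bundle on $\PP_J$. Since $\PP_J$ is simply connected, this bundle is orientable. We may therefore choose the local generators to differ by positive functions.

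Where $X\ne0$, a nonzero column of $X$ is a multiple of $a_0$. So $a_0$ does not vanish there, and $a_0/\|a_0\|$ is a well defined continuous unit vector spanning $\Col(X)$. Along the loop it equals $\pm v_t$ with a constant sign. This is impossible, because $v_\pi=-v_0$. $\quad\Box$

\section*{References}
\begingroup
\small\parindent=0pt\parskip=3pt

Ansley, C. F. and Kohn, R. (1986). A note on reparameterizing a vector autoregressive moving average model to enforce stationarity. \emph{J. Statist. Comput. Simul.} 24, 99--106.

Araki, H. and Yamagami, S. (1981). An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.} 81, 89--96.

Bauer, D., Matuschek, L., de Matos Ribeiro, P. and Wagner, M. (2020). A parameterization of models for unit root processes: structure theory and hypothesis testing. \emph{Econometrics} 8(4), 42.

Bredon, G. E. (1972). \emph{Introduction to Compact Transformation Groups}. Academic Press.

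Bu, J., Mesbahi, A. and Mesbahi, M. (2019). On topological and metrical properties of stabilizing feedback gains: the MIMO case. arXiv:1904.02737.

Bumby, R., Sontag, E. D., Sussmann, H. J. and Vasconcelos, W. (1981). Remarks on the pole-shifting problem over rings. \emph{J. Pure Appl. Algebra} 20, 113--127.

Cartan, H. (1957). Vari\'et\'es analytiques r\'eelles et vari\'et\'es analytiques complexes. \emph{Bull. Soc. Math. France} 85, 77--99.

Franchi, M. and Paruolo, P. (2019). A general inversion theorem for cointegration. \emph{Econometric Rev.} 38, 1176--1201.

Gohberg, I., Lancaster, P. and Rodman, L. (1982). \emph{Matrix Polynomials}. Academic Press.

Hammarling, S. J. (1982). Numerical solution of the stable, non-negative definite Lyapunov equation. \emph{IMA J. Numer. Anal.} 2, 303--323.

Hannan, E. J. and Deistler, M. (1988). \emph{The Statistical Theory of Linear Systems}. Wiley.

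Hazewinkel, M. (1975). On the nonexistence of continuous canonical forms for linear dynamical systems. Report 7520/M, Econometric Institute, Erasmus University Rotterdam.

Heaps, S. E. (2023). Enforcing stationarity through the prior in vector autoregressions. \emph{J. Comput. Graph. Statist.} 32, 74--83.

Hylleberg, S., Engle, R. F., Granger, C. W. J. and Yoo, B. S. (1990). Seasonal integration and cointegration. \emph{J. Econometrics} 44, 215--238.

Johansen, S. and Schaumburg, E. (1999). Likelihood analysis of seasonal cointegration. \emph{J. Econometrics} 88, 301--339.

Kwon, W. H. and Pearson, A. E. (1978). On feedback stabilization of time-varying discrete linear systems. \emph{IEEE Trans. Automat. Control} 23, 479--481.

Ohara, A. and Kitamori, T. (1993). Geometric structures of stable state feedback systems. \emph{IEEE Trans. Automat. Control} 38, 1579--1583.

Potapov, V. P. (1960). The multiplicative structure of $J$-contractive matrix functions. \emph{Amer. Math. Soc. Transl.} (2) 15, 131--243.

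Roy, A. and McElroy, T. S. (2021). Constrained parameterization of reduced rank and co-integrated vector autoregression. arXiv:2104.02698.

Roy, A., McElroy, T. S. and Linton, P. (2019). Constrained estimation of causal invertible VARMA. \emph{Statist. Sinica} 29, 455--478.

Scherrer, W. and Funovits, B. (2020). All-pass functions for mirroring pairs of complex-conjugated roots of rational matrix functions. arXiv:2010.01598.

Willems, J. C. (1986). From time series to linear system, Part I. \emph{Automatica} 22, 561--580.

Wr\'oblewska, J. (2020). Bayesian analysis of seasonally cointegrated VAR model. arXiv:2012.14820.

\endgroup
\end{document}
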